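# The Best Sequence of Barrier Parameters and Step Sizes in Feasible Path-Following Algorithms Is NP-Hard to Approximate Within $n^{1/2-\delta}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Postponing the choice of the barrier parameter allows one iteration of a primal-dual interior-point method to be optimized. We ask whether a whole run can be optimized, even approximately. For a linear optimization problem with $n$ variables, let $T$ be the least number of feasible Newton steps in the wide neighborhood that reduce the duality gap by a fixed factor of at least two. The minimum is over all step sizes and centering parameters in $[0,1]$. We prove that for every $\delta>0$ it is NP-hard to distinguish $T\le n^{\delta}$ from $T\ge n^{1/2-\delta}$, even from a starting point on the central path. The short-step method needs $O(\sqrt n)$ iterations from such a point, so the exponent $1/2$ is sharp.

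The same hardness holds for three other schemes. The first takes Mehrotra-type steps of the small fixed sizes analyzed by Salahi and Terlaky, with a barrier parameter that may be negative. The second is the long-step method with maximal step size, started on the boundary of the neighborhood. The third takes arbitrary straight steps in the symmetric neighborhood. Long Mehrotra-type steps in the wide neighborhood are not covered.

**Keywords:** Linear Optimization, Interior-Point Method, Barrier Parameter, Iteration Complexity, Hardness of Approximation.

**AMS Subject Classification:** 90C05, 90C51, 68Q17

## 1 Introduction

We study feasible primal-dual *interior-point methods* (IPMs) for the *Linear Optimization* (LO) pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in R^{m\times n}$ has rank $m$. Let $\mathcal F^0$ be the set of feasible triples $(x,y,s)$ with $x,s>0$, and write $\mu=x^Ts/n$. The central path consists of the points of $\mathcal F^0$ with $xs=\mu e$. For $\gamma\in(0,1)$, its wide and symmetric neighborhoods are

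$$\mathcal N_\infty^-(\gamma)=\{(x,y,s)\in\mathcal F^0: xs\ge\gamma\mu e\},\qquad \mathcal N_s(\gamma)=\{(x,y,s)\in\mathcal F^0: \gamma\mu e\le xs\le \mu e/\gamma\}.$$

An iteration takes a step of size $\alpha$ along the solution of

$$\begin{aligned} A\Delta x&=0,\\ A^T\Delta y+\Delta s&=0,\\ s\Delta x+x\Delta s&=\sigma\mu e-xs-\kappa\,\Delta x^a\Delta s^a. \end{aligned}\tag{1}$$

Here $\sigma\mu$ is the barrier parameter, and $(\Delta x^a,\Delta y^a,\Delta s^a)$ is the affine scaling direction, which solves (1) for $\sigma=\kappa=0$. The value $\kappa=0$ gives the Newton direction, and $\kappa=1$ gives Mehrotra's direction [9].

The short-step method fixes $\alpha$ and $\sigma$ in advance and reduces the gap by a constant factor in $O(\sqrt n)$ iterations [16]. Practical methods adapt the parameters to the problem. Mehrotra derives $\sigma$ from the affine scaling step. Villas-Bôas and Perin [15] keep the barrier parameter as an unknown until the linear algebra is finished. Salahi and Terlaky [12] fix $\alpha$ and then seek the smallest barrier parameter that keeps the next iterate in $\mathcal N_\infty^-(\gamma)$. This is a problem with $n$ quadratic inequalities in one variable. Santos et al. [13] optimize the step size, the barrier parameter and the corrector weight together.

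Each of these rules looks one iteration ahead, while the cost of a run is the total number of iterations. If some choice of parameters finishes in very few iterations, can an efficient rule find a comparably good choice?

We show that it cannot, unless P = NP. Fix $\gamma$ and a gap reduction factor of at least two. For every $\delta>0$, it is NP-hard to tell instances on which some choice of Newton steps in $\mathcal N_\infty^-(\gamma)$ needs at most $n^\delta$ iterations from instances on which every choice needs at least $n^{1/2-\delta}$. The starting point may be taken exactly central. So, measured against the best choice of parameters, no polynomial-time rule has a better worst-case exponent than the short-step method, which ignores the data. This holds even for a rule that first solves the LO problem. Section 2 defines the four schemes for which we prove the hardness.

Known lower bounds for IPMs exhibit instances on which a method, or a class of methods, is slow. Todd and Ye [14] proved that long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Redundant Klee–Minty cubes give bounds close to $\sqrt n$ for methods that stay near the central path [7, 10]. Allamigeon et al. [1] obtained exponential bounds with data of exponential length. Such results leave open whether an efficient rule can be fast on every instance on which some rule is fast.

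There are positive results of this kind for other search directions. The method of [2] matches the least number of straight steps in the wide neighborhood up to a polynomial factor. Dadush, Ma, Natura and Végh [5] show that a trust region IPM is essentially optimal for the $\ell_2$-neighborhood. Our result for $\mathcal N_s(\gamma)$ excludes a polynomial-time analogue for that neighborhood, unless P = NP. For the simplex method, approximating the shortest pivot sequence is known to be hard [3, 6]. We know of no earlier hardness result of this type for IPMs.

The proof is a reduction from 3-SAT. A short affine scaling step almost preserves the ratios $x_is_i/\mu$. A longer step, taken where the central path turns sharply, lowers one selected group of these ratios, and the change persists. The choice of parameters can therefore record a truth assignment in the iterate. A later part of the path tests the assignment. If a clause is violated, the iterates are pressed against a polygon with almost $\sqrt n$ edges. Polygons that approximate a curve were used to slow down IPMs by Powell [11], and repeated inequalities were used in [7]. The new ingredient is the mechanism that records and tests an assignment.

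Section 3 constructs the instances. Sections 4 and 5 treat unsatisfiable and satisfiable formulas. Section 6 modifies the instance for the maximal step rule, and Section 7 derives the hardness results. Two standard lemmas are in the Appendix.

**Some Notations:**

- Products and quotients of vectors are componentwise, and $e$ is the all-one vector.
- $w=xs/\mu$ is the vector of *weights*.
- $\alpha_a$ is the largest $\alpha\in[0,1]$ with $(x+\alpha\Delta x^a,\,s+\alpha\Delta s^a)\ge0$.
- A rational $\gamma\in(0,1)$ and a relative accuracy $\epsilon\in(0,\frac12]$ are fixed throughout.
- Constants in $O$, $\Omega$ and $\Theta$ depend only on $\gamma$ and $\epsilon$. Quantities written as $\Omega(\cdot)$ or $\Theta(\cdot)$ are positive.

## 2 Algorithmic Schemes

An *instance* consists of rational data $A,b,c$ and a rational starting point in $\mathcal N_\infty^-(\gamma)$. A run stops when $x^Ts\le\epsilon\,(x^0)^Ts^0$. Each iteration follows one of these schemes.

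**S1 (free Newton steps).** Let $\kappa=0$. Choose $\alpha\in(0,1]$ and $\sigma\in[0,1]$ so that the new point lies in $\mathcal N_\infty^-(\gamma)$.

**S2 (fixed step size, postponed barrier parameter).** Let $(\kappa,\alpha)=(1,\gamma^2/n^2)$ throughout, or $(\kappa,\alpha)=(\alpha_a,\gamma^2/n)$ throughout. Choose a real $\sigma\le1$ so that the new point lies in $\mathcal N_\infty^-(\gamma)$.

**S3 (maximal step size).** Let $\kappa=0$ and choose $\sigma\in[0,1]$. Take the largest $\alpha\in[0,1]$ for which the whole step lies in $\mathcal N_\infty^-(\gamma)$.

**S4 (arbitrary directions).** Move along any line segment contained in $\mathcal N_s(\gamma)$.

The two versions of S2 use the directions and target step sizes of Theorems 2.6 and 3.6 in [12]. Subproblem (10) of that paper, which has no sign constraint, selects the smallest admissible $\sigma$. Scheme S2 allows any admissible $\sigma\le1$ and omits the subsequent lengthening of the step. With step sizes this small, fast progress requires negative $\sigma$. Scheme S3 is the long-step method of [16, Chapter 5] with $\sigma$ free in $[0,1]$. The neighborhood in S4 is the one used with multiple correctors in [4].

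A *schedule* is a sequence of steps allowed by the scheme. We write $T$ for the least length of a schedule that meets the stopping criterion, with $T=\infty$ if there is none.

**Lemma 2.1** *Let $(dx,dy,ds)=\alpha(\Delta x,\Delta y,\Delta s)$, where the direction solves (1). Put*

$$r=\alpha(1-\sigma),\qquad p=dx/x,\qquad q=ds/s,\qquad f=-\alpha\kappa\,\Delta x^a\Delta s^a/\mu .$$

*The new point has $\mu^+=(1-r)\mu$. Moreover,*

$$w(p+q)=-\alpha w+(\alpha-r)e+f, \tag{2}$$

*and, if $r<1$,*

$$w^+-e=\frac{1-\alpha}{1-r}\,(w-e)+\frac{wpq+f}{1-r}. \tag{3}$$

**Proof:** Multiplying the third equation of (1) by $\alpha/\mu$ gives (2). Hence

$$x^+s^+/\mu=w(e+p)(e+q)=(1-\alpha)w+(\alpha-r)e+f+wpq .$$

The components of $f$ and of $wpq$ sum to zero by orthogonality. This gives $\mu^+$, and then (3). □

## 3 The Instances

Let $\varphi$ be a 3-SAT formula with $N$ variables and $J$ clauses. Number the literals $1,\dots,2N$ so that $2i-1$ and $2i$ are complementary, and let $\bar\ell$ denote the complement of $\ell$. Take integers

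$$L\ge\max\{N,J,L_0\},\qquad K\ge L^{30},$$

where $L_0$ is a sufficiently large constant depending only on $\gamma$ and $\epsilon$. Set

$$\omega=L^{-3},\qquad\beta=L^{-4},\qquad h=L^{-11},\qquad M=K^2L^{12},\qquad H=L^{14}M .$$

We describe $(D)$ in the variables $\eta=-y=(t,u_1,\dots,u_{2N},z_1,\dots,z_J)$. Its inequalities are the following.

| Name | Inequality | Number of copies |
|---|---|---|
| clock | $t\ge0$ | $L^2H$ |
| wall of $\ell$ | $u_\ell\ge0$ | $\beta^2H$ |
| backstop of $\ell$ | $u_\ell\ge-1$ | $H$ |
| gate of clause $j$ | $z_j\ge t-\frac34$ | $M/L$ |
| test of each of the three literals $\ell$ of clause $j$ | $z_j\ge u_{\bar\ell}-u_\ell$ | $K^2$ |
| tangent $k=0,\dots,K$ of clause $j$ | $z_j\ge h\left(2t\frac kK-\frac{k^2}{K^2}\right)$ | $1$ |

Write the slack of the $i$th inequality as $s_i=c_i+a_i^T\eta$, counting copies separately. Let $A$ have columns $a_i$. The clock, walls and gates show that $A$ has full row rank. The number of inequalities is

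$$n=L^2H\,(1+O(1/L)),\qquad K^2L^{28}\le n\le 2K^2L^{28}. \tag{4}$$

The inequalities containing $z_j$ form the *block* $\mathcal B_j$. For $i\in\mathcal B_j$ write $s_i=z_j-g_i$, where $g_i$ is the right-hand side in the table. For the $k$th tangent,

$$g_i=ht^2-h(t-k/K)^2 . \tag{5}$$

The starting point is

$$t=1,\qquad u_\ell=\ell\omega,\qquad z_j=\tfrac14+\tfrac1L,\qquad x_i^0=1/s_i^0 ,$$

and we define $b=Ax^0$. All slacks are positive. The gates have slack $1/L$, and the tests and tangents have slack at least $1/4$. Thus the starting point lies on the central path, with $\mu=1$. The instance can be written down in time polynomial in $L$ and $K$.

Define

$$\tau_\ell=\frac{\beta^2}{\ell\omega}+\frac1{1+\ell\omega}.$$

The first term is at most $L^{-5}$, and $\ell\omega\le2L^{-2}$. Hence

$$\tau_\ell=1+O(L^{-2}),\qquad |\tau_\ell-\tau_{\bar\ell}|=O(\omega),\qquad |\tau_\ell-\tau_{\ell'}|\ge\omega/2\quad(\ell\ne\ell'). \tag{6}$$

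**Lemma 3.1** *Let $x\ge0$ satisfy $Ax=b$. Denote by $x_c$, $x_\ell$ and $x_\ell'$ the averages of $x_i$ over the copies of the clock, the wall of $\ell$ and the backstop of $\ell$. Then*

$$M\le\sum_{i\in\mathcal B_j}x_i\le2M,\qquad x_c=1+O(L^{-15}),\qquad \beta^2x_\ell+x_\ell'=\tau_\ell+O(L^{-13}). \tag{7}$$

**Proof:** The row of $Ax=b$ belonging to $z_j$ says that $\sum_{i\in\mathcal B_j}x_i$ has the same value as at the start. There the gates contribute $M$, and the other inequalities contribute at most $4(3K^2+K+1)\le M$.

The coefficients of $t$ and $u_\ell$ in the blocks have absolute value at most one. So the blocks together contribute at most $2JM\le2L^{-13}H$ in absolute value to the row of $t$ or of $u_\ell$. This holds both at $x$ and at $x^0$. Comparing these rows at the two points proves the other two claims. □

## 4 Unsatisfiable Formulas

We first give a geometric bound that does not depend on the search direction. Call $[\frac9{16},\frac{11}{16}]$ the *window*.

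**Lemma 4.1** *Let $\varphi$ be unsatisfiable and let $33\Gamma<L$. Consider a polygonal path in $\mathcal F^0$ from the starting point to a point with $\mu\le\frac12$. Suppose that $xs\le\Gamma e$ at every point of the path at which $t$ lies in the window. Then the path has at least $K/18$ segments.*

**Proof:** Put $\psi_j=z_j-ht^2$. Every $t$ in the window is within $1/(2K)$ of some $k/K$. By (5) and feasibility, at such points

$$\psi_j\ge-\frac h{4K^2}\quad\text{for all } j. \tag{8}$$

We claim that at each point of the path with $t$ in the window,

$$\psi_j<\frac h{K^2}\quad\text{for some } j. \tag{9}$$

Declare $\ell$ true if $u_{\bar\ell}>u_\ell$, and assign the tied variables arbitrarily. Some clause $j$ is violated, and its three tests have $g_i\le0$.

Suppose that $\psi_j\ge h/K^2$. Then $z_j\ge ht^2\ge h/4$. So the gate has slack at least $1/16$ and the tests have slack at least $h/4$. The $k$th tangent has slack at least $(h/K^2)(1+(Kt-k)^2)$. Using $x_i\le\Gamma/s_i$ and $K^2/h=M/L$, we obtain

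$$\sum_{i\in\mathcal B_j}x_i\le\frac{\Gamma M}L\left(16+12+\sum_{k=0}^K\frac1{1+(Kt-k)^2}\right)\le\frac{33\,\Gamma M}L<M .$$

Here the sum over $k$ is at most $2\sum_{i\ge0}(1+i^2)^{-1}<5$. This contradicts (7) and proves (9).

Now take a piece of one segment on which $t$ runs over a subinterval of the window of length $2\rho$. The value of $\psi_j$ at the midpoint of this piece exceeds the mean of its values at the two ends by exactly $h\rho^2$. Apply (9) at the midpoint and (8) at the ends. This gives $\rho^2<5/(4K^2)$. Hence one segment covers less than $\sqrt5/K$ of the window.

The path starts at $t=1$. At its end, $n\mu\ge L^2Hx_ct$, so (4) and (7) give $t\le\frac12(1+O(1/L))<\frac9{16}$. The path therefore covers the whole window, and it has at least $K/(8\sqrt5)>K/18$ segments. □

The wide neighborhood places no constant upper bound on the weights. The next lemma shows that the steps of our schemes supply the bound that Lemma 4.1 needs.

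**Lemma 4.2** *Start any LO problem at a point of $\mathcal N_\infty^-(\gamma)$ with $\mu=1$ and $xs\le e/\gamma$. In schemes S1, S2 and S3, all points on the first $\lfloor\sqrt n\rfloor$ steps satisfy $xs\le 8e/\gamma$.*

**Proof:** Since $\sigma\le1$, all iterates have $\mu\le1$. Consider one step, an index $i$ and $\lambda\in[0,1]$. Put $\pi=x_is_i\ge\gamma\mu$ and

$$\tilde\pi=\pi(1+\lambda p_i+\lambda q_i)=(1-\lambda\alpha)\pi+\lambda\alpha\sigma\mu+\lambda\mu f_i .$$

We first show that $\mu f_i\le\pi/\sqrt n$. This is clear if $\kappa=0$ or $\Delta x_i^a\Delta s_i^a\ge0$. Otherwise let $Z=-\Delta x_i^a\Delta s_i^a>0$. Lemma A.1 gives $Z\le n\pi/(4\gamma)$ and $\alpha_a^2Z\le\pi$. In the first version of S2,

$$\mu f_i=\gamma^2Z/n^2\le\pi/n .$$

In the second version,

$$\mu f_i=\frac{\gamma^2}n\sqrt{\alpha_a^2Z\cdot Z}\le\frac{\gamma^2}n\,\pi\sqrt{\frac n{4\gamma}}\le\frac\pi{\sqrt n}.$$

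It follows that $\tilde\pi\le(1+n^{-1/2})\max\{\pi,\mu\}$. Both $1+\lambda p_i$ and $1+\lambda q_i$ are positive, so the arithmetic-geometric mean inequality gives

$$\pi(1+\lambda p_i)(1+\lambda q_i)\le\frac{(\pi+\tilde\pi)^2}{4\pi}\le(1+n^{-1/2})^2\,\frac{\max\{\pi,\mu\}^2}{\pi}\le(1+n^{-1/2})^2\max\{\pi,1/\gamma\}.$$

The lemma follows by induction, since $(1+n^{-1/2})^{2\sqrt n}<8$. □

**Theorem 4.3** *If $\varphi$ is unsatisfiable, then $T\ge K/18$ in each of the four schemes.*

**Proof:** In S1, S2 and S3, a schedule with more than $\sqrt n$ steps already has more than $K$ steps. To any other schedule apply Lemmas 4.2 and 4.1 with $\Gamma=8/\gamma$.

In S4, consider a point of the path with $t$ in the window. Averaging over the copies of the clock gives $\gamma\mu\le x_ct\le1$. Hence $xs\le e/\gamma^2$, and Lemma 4.1 applies with $\Gamma=1/\gamma^2$. □

## 5 Satisfiable Formulas

In this section all steps come from (1). That system has a unique solution, so copies of an inequality keep equal values of $x_i$ and $s_i$. We use the subscript $c$ for the clock, the subscript $\ell$ for the wall of $\ell$, and a prime for its backstop.

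We call a point of $\mathcal F^0$ *balanced* if

- $\epsilon\le\mu\le1$ and copies have equal values,
- $|w_i-1|\le L^{-1}$ for the walls, and
- $|w_i-1|\le L^{-5}$ for all other inequalities.

We call a point *clear* if in each block the gate or one of the tests has $g_i\ge ht^2$. Put

$$D_\ell=\frac{\beta^2}{u_\ell}+u_\ell\ \ge\ 2\beta .$$

**Lemma 5.1** *At a balanced point the following hold.*

(a) *$t=\mu(1+O(L^{-5}))$, $\;u_\ell=O(L^{-2})$ and $\;|\tau_\ell-\mu|=O(D_\ell)$.*

(b) *If $\mu\le\frac78$, then*

$$u_\ell=\frac{\beta^2w_\ell}{\tau_\ell/\mu-1+O(L^{-5})}=\Theta(\beta^2),$$

*and the denominator is $\Theta(1)$.*

(c) *If the point is clear, all slacks in the blocks are $\Omega(L^{-12})$. If $\mu>\frac78$, the point is clear and these slacks are $\Omega(L^{-1})$.*

**Proof:** The estimate for $t=w_c\mu/x_c$ follows from (7). The last relation in (7) reads

$$\frac{\beta^2w_\ell}{u_\ell}+\frac{w_\ell'}{1+u_\ell}=\frac{\tau_\ell}\mu+O(L^{-13}). \tag{10}$$

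If $u_\ell\ge L^{-2}$, the first term is $O(L^{-6})$. The second term is then at least $1-O(L^{-2})$ by (6), so $u_\ell=O(L^{-2})$ in every case. Subtracting one from both sides of (10) gives

$$|\tau_\ell/\mu-1|\le2\beta^2/u_\ell+u_\ell+O(L^{-5})=O(D_\ell).$$

This proves (a).

If $\mu\le\frac78$, the first term of (10) is at least $\frac18$, so $u_\ell=O(\beta^2)$. The second term is then $1+O(L^{-5})$, and (b) follows.

For (c), consider an inequality in a block that has $k$ copies. By (7), $x_i\le2M/k$, so $s_i=w_i\mu/x_i=\Omega(k/M)$. This is $\Omega(L^{-1})$ for a gate and $\Omega(L^{-12})$ for a test. At a clear point, (5) shows that each tangent has at least the slack of some gate or test.

If $\mu>\frac78$, then (a) shows that the gate has $g_i\ge\frac19$, while $ht^2$ and all other $g_i$ are $O(L^{-2})$ or smaller. So the point is clear, and the gate has the smallest slack in its block. □

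**Lemma 5.2** *At a balanced and clear point, let $(dx,dy,ds)$ satisfy $A\,dx=0$ and $A^Tdy+ds=0$, with equal values on copies. Let $p=dx/x$ and $q=ds/s$. Suppose that*

$$p_i+q_i=-r\rho_i,\qquad r>0,\qquad \tfrac12\le\rho_i\le\tfrac32\quad\text{for all } i.$$

*Then:*

- *$q_\ell=-\Theta(r/D_\ell)$ for the walls;*
- *$q_i=O(r)$ for the clock and the backstops;*
- *$q_i=O(L^{12}r)$ in the blocks, and $q_i=O(Lr)$ there if $\mu>\frac78$.*

*In particular, all $p_i$ and $q_i$ are $O(L^{12}r)$.*

**Proof:** Let $V=\max\{|dt|,|du_1|,\dots,|du_{2N}|\}$. In each block, $|dg_i|\le2V$. The row of $A\,dx=0$ belonging to $z_j$ is $\sum_{\mathcal B_j}x_ip_i=0$. Substituting $p_i=-r\rho_i-(dz_j-dg_i)/s_i$ gives

$$dz_j=\frac{\sum_{\mathcal B_j}(x_i/s_i)\,dg_i}{\sum_{\mathcal B_j}x_i/s_i}-r\,\frac{\sum_{\mathcal B_j}x_i\rho_i}{\sum_{\mathcal B_j}x_i/s_i}.$$

By the Cauchy–Schwarz inequality and (7),

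$$\frac{\sum_{\mathcal B_j}x_i}{\sum_{\mathcal B_j}x_i/s_i}\le\frac{\sum_{\mathcal B_j}x_is_i}{\sum_{\mathcal B_j}x_i}\le\frac{2|\mathcal B_j|}M\le1 .$$

Hence $|dz_j|\le2V+\frac32r$, and

$$ds_i=O(V+r)\qquad(i\in\mathcal B_j). \tag{11}$$

By Lemma 5.1(c), $p_i=O(L^{12}(V+r))$ in the blocks. So the blocks contribute at most

$$2JM\cdot O(L^{12}(V+r))=H\cdot O((V+r)/L)$$

in absolute value to the row of $A\,dx=0$ belonging to $t$ or to $u_\ell$.

The row of $t$ now gives $p_c=O((V+r)/L)$. Therefore

$$dt=t(-r\rho_c-p_c)=O(r+V/L).$$

The row of $u_\ell$ gives $\beta^2x_\ell p_\ell+x_\ell'p_\ell'=O((V+r)/L)$, that is,

$$\left(\frac{\beta^2x_\ell}{u_\ell}+\frac{x_\ell'}{1+u_\ell}\right)du_\ell=-r\,(\beta^2x_\ell\rho_\ell+x_\ell'\rho_\ell')+O((V+r)/L). \tag{12}$$

The bracket on the right is $\Theta(1)$ by (6) and (7). Since $x_\ell=w_\ell\mu/u_\ell$ and $x_\ell'=w_\ell'\mu/(1+u_\ell)$, the bracket on the left is

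$$\Theta(\beta^2/u_\ell^2+1)=\Theta(D_\ell/u_\ell).$$

In particular it is $\Omega(1)$, so $du_\ell=O(r+V/L)$.

We have shown that $V=O(r+V/L)$, and thus $V=O(r)$ for large $L_0$. The right-hand side of (12) is then $-\Theta(r)$, which gives $q_\ell=du_\ell/u_\ell=-\Theta(r/D_\ell)$. The bounds for the clock and the backstops follow from $V=O(r)$. Those for the blocks follow from (11) and Lemma 5.1(c). □

In the notation of Lemma 2.1, call a step *regular of size $r$* if

$$0<r\le L^{-5},\qquad 0<\alpha\le2r,\qquad\|f\|_\infty\le r^2 .$$

The affine scaling step with $\alpha=r$ is an example. For a regular step from a balanced point, (2) gives

$$-(p_i+q_i)=r+(\alpha-r)(1-1/w_i)-f_i/w_i=r\,(1+O(1/L)).$$

So Lemma 5.2 applies whenever the point is also clear.

Now fix a satisfying assignment of $\varphi$ and consider the following schedule.

---

**Schedule for a satisfying assignment**

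Initially no literal is marked.

**while** $\mu>\epsilon$ **do**

- If some true unmarked literal $\ell$ has $u_\ell\le\beta$, take a regular step of size $L^{-5}$ and mark $\ell$. Call this the *long step for $\ell$*.
- Otherwise take a regular step of size $L^{-30}$. Call this a *short step*.

**end**

---

**Theorem 5.3** *However the regular steps are chosen, every iterate with $\mu>\epsilon$ is balanced and clear. All points of all steps lie in $\mathcal F^0$ and satisfy $\|w-e\|_\infty=O(1/L)$. The schedule stops after at most $L^{30}\ln(2/\epsilon)$ steps.*

**Proof:** We prove by induction that every iterate has these four properties.

1. $|w_i-1|\le L^{-5}$ for every inequality that is not a wall.
2. $|w_\ell-1|\le L^{-5/2}$ if $\ell$ is unmarked.
3. $L^{-7/3}\le1-w_\ell\le L^{-1}$ if $\ell$ is marked.
4. $u_\ell\ge\beta/2$ if $\ell$ is true and unmarked.

They hold at the start. Suppose that they hold up to the current iterate, and that $\mu>\epsilon$ there. The iterate is then balanced.

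*The iterate is clear.* By Lemma 5.1(c) we may assume $\mu\le\frac78$. Lemma 5.1(b) gives $u_\ell<\beta/2$ for all $\ell$. By property 4, all true literals are marked. False literals are never marked. For a true literal $\ell$, Lemma 5.1(b), (6) and properties 2 and 3 give

$$\frac{u_{\bar\ell}}{u_\ell}=\frac{w_{\bar\ell}}{w_\ell}\,(1+O(L^{-3}))\ge1+\tfrac12L^{-7/3}.$$

Thus

$$u_{\bar\ell}-u_\ell=\Omega(L^{-31/3})\ge2h\ge ht^2 .$$

Every clause contains a true literal, so the iterate is clear.

*A long step singles out one wall.* Suppose that the next step is the long step for $\ell$. Then $\beta/2\le u_\ell\le\beta$, so $D_\ell=\Theta(\beta)$. Lemma 5.1(a) gives $\mu=\tau_\ell+O(\beta)>\frac78$. For $\ell'\ne\ell$, (6) gives $|\tau_{\ell'}-\mu|\ge\omega/3$, and therefore $D_{\ell'}=\Omega(\omega)$. In particular $u_{\ell'}\notin[\beta/2,\beta]$. By property 4, no second literal qualifies for a long step at this iterate.

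*The effect of the step.* Let $\xi_i=(w_ip_iq_i+f_i)/(1-r)$ be the last term of (3). Lemma 5.2 and the relation $p_i=-q_i+O(r)$ give the following estimates.

| Step | Inequality | $q_i$ | $\xi_i$ |
|---|---|---|---|
| short | any | $O(L^{12}r)$ | $O(L^{-6}r)$ |
| long, for $\ell$ | not a wall | $O(L^{-4})$ | $O(L^{-8})$ |
| long, for $\ell$ | wall of $\ell'\ne\ell$ | $O(L^{-2})$ | $O(L^{-4})$ |
| long, for $\ell$ | wall of $\ell$ | $-\Theta(L^{-1})$ | $-\Theta(L^{-2})$ |

In all cases $p_i$ and $q_i$ are $O(1/L)$. So the step stays in $\mathcal F^0$. At the fraction $\lambda$ of the step, the weights are

$$\frac{w_i(1+\lambda p_i)(1+\lambda q_i)}{1-\lambda r}=1+O(1/L).$$

A true literal that remains unmarked had $u_\ell>\beta$ before the step. Since $|q_\ell|\le\frac12$, property 4 persists.

*The accumulated effect.* After the step we still have $\mu\ge\epsilon/2$. Since $\mu$ is the product of the factors $1-r$, the sizes of all steps so far satisfy

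$$\sum r\le\ln(2/\epsilon). \tag{13}$$

Each factor $(1-\alpha)/(1-r)$ in (3) lies between $1-2r$ and $1/(1-r)$. By (13), every product of consecutive factors is $\Theta(1)$.

Unroll (3) from the starting value $w=e$. Then $w_i-1$ is the sum of the terms $\xi_i$ of all steps so far, each multiplied by a number that is $\Theta(1)$. The short steps contribute $O(L^{-6})$ in total, by (13). There are at most $N\le L$ long steps. Consequently

$$w_i-1=\begin{cases}O(L^{-6})&\text{if } i \text{ is not a wall},\\ O(L^{-3})&\text{if } i \text{ is the wall of an unmarked literal},\\ -\Theta(L^{-2})+O(L^{-3})&\text{if } i \text{ is the wall of a marked literal}.\end{cases}$$

The constants do not depend on the number of steps taken. For large $L_0$, properties 1–3 follow, and the induction is complete. The bound on the number of steps follows from (13), since $r\ge L^{-30}$. □

**Corollary 5.4** *If $\varphi$ is satisfiable, then $T\le L^{30}\ln(2/\epsilon)$ in schemes S1, S2 and S4.*

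**Proof:** For large $L_0$, the steps in Theorem 5.3 lie in $\mathcal N_s(\gamma)\subseteq\mathcal N_\infty^-(\gamma)$. It remains to find regular steps of both sizes within each scheme. In S1 and S4 take $\sigma=\kappa=0$ and $\alpha=r$.

In S2 take $\sigma=1-r/\alpha$. We have $\alpha\le1/n\le r$. Lemma 5.2, applied to the affine scaling direction, gives $\|\Delta x^a\Delta s^a\|_\infty=O(L^{24}\mu)$. Since $n\ge L^{88}$ by (4),

$$\|f\|_\infty=O(L^{24}/n)\le L^{-60}\le r^2 .$$

So this step is regular. □

## 6 A Modified Instance for the Maximal Step Size

In S3 the step size cannot be chosen. We add two inequalities through which $\sigma$ controls it. Introduce one more dual variable $v$, and the inequalities $v\ge0$ and $v\ge-1$, once each. In this section their indices are $1$ and $2$. Start from

$$v=1,\qquad x_1=\gamma,\qquad x_2=1-\gamma/2,$$

and again set $b=Ax^0$. The starting point has $\mu=1$, $w_1=\gamma$ and $w_2=2-\gamma$. All other weights equal one.

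The new inequalities share no variable with the old ones. They affect the rest of (1) only through $\mu$, and Lemma 2.1 holds for every LO problem. So Sections 3 and 5 apply unchanged to the old inequalities. Section 4 also applies, because $2-\gamma\le1/\gamma$.

**Theorem 6.1** *For the modified instance and scheme S3, we have $T\ge K/18$ if $\varphi$ is unsatisfiable, and $T\le L^{30}\ln(2/\epsilon)$ if $\varphi$ is satisfiable.*

**Proof:** The first claim is Theorem 4.3. For the second, we realize the schedule of Section 5 while keeping $w_1=\gamma$ and $w_2=2-\gamma$ at every iterate.

At such an iterate, the row of $Ax=b$ belonging to $v$ reads

$$\frac{\gamma\mu}v+\frac{(2-\gamma)\mu}{1+v}=1+\frac\gamma2 .$$

It determines $v$, $x_1$ and $x_2$ as positive continuous functions of $\mu\in[\epsilon,1]$. For the direction with parameter $\sigma$, put $P_i=\Delta x_i/x_i$ and $Q_i=\Delta s_i/s_i$. Then

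$$P_i+Q_i=\sigma/w_i-1,\qquad x_1P_1+x_2P_2=0,\qquad Q_2=\frac v{1+v}\,Q_1 .$$

At $\sigma=0$ these equations give

$$Q_1=-\frac{x_1+x_2}{x_1+x_2v/(1+v)}<-1,\qquad P_1=-1-Q_1>0 .$$

By compactness there is $\sigma_0\in(0,\frac12]$, depending only on $\gamma$ and $\epsilon$, with the following property. For $\sigma\in[0,\sigma_0]$ and $\mu\in[\epsilon,1]$, all $P_i$ and $Q_i$ are $O(1)$, and $G=-P_1Q_1=\Theta(1)$.

After a step of size $\alpha$,

$$x_1(\alpha)s_1(\alpha)-\gamma\mu(\alpha)=\alpha\mu\,\big((1-\gamma)\sigma-\alpha\gamma G\big).$$

For $\alpha>0$, this is nonnegative exactly when

$$\alpha\le\bar\alpha(\sigma)=\frac{(1-\gamma)\sigma}{\gamma G}.$$

The function $(1-\sigma)\bar\alpha(\sigma)$ is continuous and is $\Theta(\sigma)$. For large $L_0$, it therefore takes both values $r=L^{-30}$ and $r=L^{-5}$ on $(0,\sigma_0]$. For the corresponding $\sigma$, the step $\alpha=\bar\alpha(\sigma)\le2r$ is regular of size $r$.

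Since $\Delta x_1\Delta s_1+\Delta x_2\Delta s_2=0$, the sum $w_1+w_2$ equals $2$ along the step. Also, $w_1$ stays between $\gamma$ and $\gamma+O(r)$ and returns to $\gamma$ at the end. The variables $x_1,x_2,s_1,s_2$ change by factors $1+O(r)$, so they remain positive. By Theorem 5.3, the other weights stay above $\gamma$.

Thus the step lies in $\mathcal N_\infty^-(\gamma)$, and every longer step leaves it. It is the step that S3 takes for this $\sigma$. □

## 7 Hardness of Approximation

**Theorem 7.1** *Fix a rational $\gamma\in(0,1)$, $\epsilon\in(0,\frac12]$ and $\delta\in(0,\frac14)$. For each of the schemes S1–S4, it is NP-hard to distinguish instances with*

$$T\le n^\delta$$

*from instances with*

$$T\ge n^{1/2-\delta}.$$

*For S1, S2 and S4 this holds with a starting point on the central path. For S3 it holds with a starting point at which all but two weights equal one.*

**Proof:** Given $\varphi$, take $L=\max\{N,J,L_0\}$ and $K=L^a$, where $a\ge30$ is a fixed integer with $2a\delta\ge31$. The instance of Section 3, or of Section 6 for S3, is built in polynomial time. By (4), $n^\delta\ge L^{31}$.

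If $\varphi$ is satisfiable, Corollary 5.4 and Theorem 6.1 give $T\le L^{31}\le n^\delta$. Otherwise Theorems 4.3 and 6.1, together with (4), give

$$T\ge K/18\ge\sqrt n/L^{15}\ge n^{1/2-\delta}.\qquad\square$$

**Corollary 7.2** *Fix $\gamma$, $\epsilon$ and $\delta$ as above. Unless P = NP, for none of the four schemes does a polynomial-time algorithm always return a number between $T$ and $n^{1/2-\delta}\,T$. For S1 and S4 with a central starting point, the ratio $O(\sqrt n)$ is attained in polynomial time.*

**Proof:** Such a number would separate the two cases of Theorem 7.1, applied with $\delta/3$. For the second claim, Lemma A.2 gives a schedule of length $O(\sqrt n)$, and $T\ge1$. □

An algorithm that returns a schedule also returns its length. So Corollary 7.2 applies to every polynomial-time method of producing schedules, however it uses the data.

A stronger hypothesis widens the gap.

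**Corollary 7.3** *Assume the Exponential Time Hypothesis [8], which implies that 3-SAT with $N$ variables cannot be decided in time $2^{o(N)}$. There is an absolute constant $C$ such that, for fixed $\gamma$ and $\epsilon$ and each of the four schemes, no polynomial-time algorithm distinguishes $T\le(\log n)^C$ from $T\ge\sqrt n/(\log n)^C$.*

**Proof:** We may assume that $N$ is large and $J\le8N^3$. Take $L=8N^3$ and $K=2^{\lceil\sqrt N\rceil}\ge L^{30}$. Then $\log n=\Theta(\sqrt N)$ and $L=O(\log^6n)$. The bounds $L^{31}$ and $\sqrt n/L^{15}$ from the proof of Theorem 7.1 have the required form. A polynomial-time algorithm would decide $\varphi$ in time $2^{O(\sqrt N)}$. □

**Remark 7.4** *In S4 the short schedule uses only affine scaling steps, while the lower bound holds for all segments. So Theorem 7.1 holds for every family of steps that stay in $\mathcal N_s(\gamma)$ and include the affine scaling steps that do so. Examples are Mehrotra-type steps with $\alpha$, $\sigma$ and $\kappa$ all free, and steps with any number of freely weighted correctors.*

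## 8 Final Remarks

For Newton steps in the wide neighborhood, a central start and a fixed relative accuracy, we have determined the best approximation exponent of a polynomial-time choice of parameters. It equals $1/2$, unless P = NP. This is a worst-case statement about following the central path. The instances contain many repeated inequalities and are easy to solve by other means.

Some restriction on the directions is necessary in the wide neighborhood. On the segment between the central points with parameters $\mu$ and $\gamma\mu$, the arithmetic-geometric mean inequality shows that all products are at least $\gamma\mu$. So this segment lies in $\mathcal N_\infty^-(\gamma)$, and arbitrary directions would give $T=O(1)$ from a central start.

Three questions remain open.

1. Does the hardness hold for Mehrotra's corrector with long steps in $\mathcal N_\infty^-(\gamma)$? This case includes the algorithms of [12] with their final lengthening of the step. The corrector may then increase a product by more than Lemma 4.2 allows.
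2. Is the exponent $1/2$ sharp for S2 and S3? We have proved only the hardness for these schemes.
3. Does the hardness factor exceed $\sqrt n$ when $\epsilon$ is part of the input and may be exponentially small?

## Appendix

Both lemmas below are known. The first follows from the estimates in Lemmas 7.1 and 7.2 and inequality (18) of [12].

**Lemma A.1** *At every point of $\mathcal F^0$ and for every $i$,*

$$-\Delta x_i^a\Delta s_i^a\le n\mu/4\qquad\text{and}\qquad-\alpha_a^2\,\Delta x_i^a\Delta s_i^a\le x_is_i .$$

**Proof:** For every $k$,

$$4x_ks_k\,\Delta x_k^a\Delta s_k^a\le(s_k\Delta x_k^a+x_k\Delta s_k^a)^2=(x_ks_k)^2 .$$

So the positive products $\Delta x_k^a\Delta s_k^a$ sum to at most $n\mu/4$. All the products together sum to zero, which gives the first bound. The second follows from

$$0\le(x_i+\alpha_a\Delta x_i^a)(s_i+\alpha_a\Delta s_i^a)=(1-\alpha_a)x_is_i+\alpha_a^2\Delta x_i^a\Delta s_i^a .\qquad\square$$

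**Lemma A.2** *Let $\theta=\min\{\frac25,1-\gamma\}$. From a central starting point, the steps with $\kappa=0$, $\alpha=1$ and $\sigma=1-\theta/\lceil\sqrt n\rceil$ are allowed in S1 and S4. They meet the stopping criterion after $O(\sqrt n)$ iterations.*

**Proof:** We use Theorem 5.6 of [16]. It states that if $\theta,\sigma\in(0,1)$ satisfy

$$\frac{\theta^2+n(1-\sigma)^2}{2^{3/2}(1-\theta)}\le\sigma\theta ,$$

then a full Newton step from a point of $\mathcal F^0$ with $\|w-e\|_2\le\theta$ stays in that set along its whole length.

For our parameters the left-hand side is at most $\theta^2/(\sqrt2(1-\theta))\le\theta/2$, and $\sigma\ge\frac35$. So the condition holds. The set $\|w-e\|_2\le\theta$ is contained in $\mathcal N_s(\gamma)$, because $1-\theta\ge\gamma$ and $1+\theta\le2-\gamma\le1/\gamma$. Each step multiplies $\mu$ by $\sigma$, which gives the iteration bound. □
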